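# A single efficiency for the robustly learnable equilibria of the crowded Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents playing a Minority Game with $P$ states of the world, as $N\to\infty$ with $\alpha=P/N$ fixed and small. The pure Nash equilibria have volatilities ranging from $Pe^{-c/\alpha}$ to $P/5$. Call a rule robust if its output changes little when a small fraction of the world is redrawn. We prove that, with high probability, any equilibrium found by a robust rule has volatility $P/[4\ln(1/\alpha)]$, up to a relative error that vanishes with $\alpha$. For such rules, bad equilibria are as inaccessible as good ones. Learning with discounted scores at a finite learning rate is robust on time scales linear in $N$. If memory is long but finite, learning is slow, and the world is fixed or changes slowly enough, its time-averaged volatility attains this value.

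---

Individuals who share limited resources can usually arrange themselves in many ways from which nobody wishes to deviate. Some of these Nash equilibria waste almost nothing, and others waste a great deal. Equilibrium theory does not say where in this range a population will end up. The answer would seem to depend on how its members learn.

The Minority Game [1] makes this question precise for many heterogeneous agents. Statistical mechanics predicts that agents who account for their own impact settle on one of exponentially many Nash equilibria [2,3]. Marsili, Mulet, Ricci-Tersenghi and Zecchina [4] gave these agents a finite memory and let their world change. They described the stationary state as the ground state of a Hamiltonian, and found in simulations that learning can miss it. They also observed that a well-chosen memory makes a changing world almost as efficient as a fixed one. Suboptimal learning has since been studied in related games [5].

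Here we determine the efficiency that is actually learned when the game is crowded. To leading order it is the same for every robust rule that finds an equilibrium. The learning rule of Ref. [4] attains it, for suitable parameters, in both fixed and slowly changing worlds.

A *world* $a$ consists of independent uniform signs $a^\mu_{s,i}$, for agents $i\le N$, strategies $s=\pm1$ and states $\mu\le P$. Write $a^\mu_{s,i}=\omega_i^\mu+s\xi_i^\mu$ and $\Omega^\mu=\sum_i\omega_i^\mu$. Let $\Xi$ be the $N\times P$ matrix with rows $\xi_i$ and columns $\xi^\mu$. A profile $s\in\{\pm1\}^N$ has attendance and volatility
$$A(s)=\Omega+\Xi^Ts,\qquad \sigma^2(s)=|A(s)|^2/P .$$
Agent $i$ earns $-a^\mu_{s_i,i}A^\mu$ in state $\mu$, so $\sigma^2$ is the mean total loss. Put $J=\Xi\Xi^T/P$, let $\tilde J$ be its off-diagonal part, and define
$$h=\Xi A/P,\qquad g_i=h_i-J_{ii}s_i .$$
We use $A,h,g$ for mixed profiles $m\in[-1,1]^N$ as well. By switching strategy, agent $i$ gains $2s_ig_i$ on average and lowers $\sigma^2$ by $4s_ig_i$. The total regret
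$$\mathcal R(s)=2\sum_i(s_ig_i)_+$$
therefore vanishes exactly at the pure Nash equilibria, which are the local minima of $\sigma^2$.

In the dynamics of Ref. [4], a state is drawn uniformly in each round. Agent $i$ plays $s$ with probability proportional to $e^{\Gamma U_{s,i}}$. The scores start at zero and obey
$$U_{s,i}(t+1)=\Big(1-\frac\lambda P\Big)U_{s,i}(t)-\frac1P\,a^\mu_{s,i}\Big(a^\mu_{s,i}+\sum_{j\ne i}a^\mu_{s_j(t),j}\Big). \tag{1}$$
Every $\tau$ rounds the actions for one random state are redrawn, and $\tau=\infty$ is the fixed world. Let $A_t$ be the attendance realized in round $t$, and $\bar\sigma_T^2$ the average of $\mathbb E A_t^2$ over $t<TP$.

More generally, a *rule* is a sequence of measurable maps $f_N$ from the world and an independent random seed to profiles. Let $a^\epsilon$ be obtained from $a$ by redrawing each state independently with probability $\epsilon$. The rule is *robust* if, with the same seed in both worlds,
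$$\lim_{\epsilon\to0}\limsup_{N\to\infty}\frac1N\,\mathbb E|f_N(a)-f_N(a^\epsilon)|^2=0 . \tag{2}$$
A robust rule may be centralized and may use unlimited computation.

Throughout, $P/N\to\alpha\in(0,\alpha_0]$, where $\alpha_0$ is a small absolute constant, and $L=\ln(1/\alpha)$. "W.h.p." means with probability tending to one as $N\to\infty$. The positive constants $c,C$ are absolute unless stated otherwise.

**Proposition 1.** *W.h.p., for every $y\in[0,0.45]$ there is a pure Nash equilibrium with $|\sigma/\sqrt P-y|\le e^{-c/\alpha}$.*

**Theorem 2.** *The output $s$ of any robust rule satisfies w.h.p.:*

*(i) $\sigma^2(s)\ge(1-CL^{-2/3})\,P/(4L)$;*

*(ii) if $\mathcal R(s)\le P$, then $\sigma^2(s)\le(1+CL^{-1/3})\,P/(4L)$.*

**Theorem 3.** *(a) Fix $\lambda\ge0$, $0<\Gamma<\infty$, $1\le\tau\le\infty$ and $T<\infty$. The profile played at any time $t\le TP$ is a robust rule of the current world. Hence*
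$$\liminf_{N\to\infty}\ \frac{4L}{P}\,\bar\sigma^2_T\ge1-CL^{-2/3}.$$

*(b) Let $\theta=\lambda/\Gamma$. There are positive finite thresholds $\theta_0(\alpha)$, $\Gamma_0(\alpha,\theta)$ and $\tau_0(\alpha,\theta,\Gamma)$ such that, for $0<\theta\le\theta_0$, $0<\Gamma\le\Gamma_0$, $\tau_0\le\tau\le\infty$ and every fixed $T\ge\Gamma^{-2}$,*
$$\limsup_{N\to\infty}\ \frac{4L}{P}\,\bar\sigma^2_T\le1+CL^{-1/3}.$$

Heuristically, an agent switches when $s_ih_i$ reaches $1/2$, and the fields $h_i$ have variance $\sigma^2/(2P)$. So about $Ne^{-P/(4\sigma^2)}$ agents are close to switching. At $\sigma^2=P/(4L)$ this number equals the number of states to be balanced.

Part (i) of Theorem 2 is a barrier of a known type. Gamarnik, Kızıldağ, Perkins and Xu [6] found the corresponding scale for the symmetric perceptron, using Ramsey theory. Huang and Sellke introduced trees of correlated instances [7], and Huang, Sellke and Sun [8] characterized what Lipschitz algorithms achieve in perceptron models (see also [9]). We borrow these ideas, together with the use of positive correlation from [10].

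The main new statements are Theorem 2(ii) and Theorem 3(b). The closest analogue is the threshold energy of pure spherical spin glasses [11], but there the landscape has essentially no local minima above the threshold. Here such minima exist, by Proposition 1, and every robust rule misses them. The proof of (ii) needs the barrier with relative error $o(L^{-1/2})$, so we derive it in full.

We start with the static problem. The following standard facts hold w.h.p. [12].

* **(F1)** $\|\Xi\|\le\sqrt N$, $|\Omega|^2\le NP$ and $\max_i|J_{ii}-\frac12|=o(1)$.
* **(F2)** If $v$ has at most $cP/L$ nonzero entries, then $0.49P|v|^2\le|\Xi^Tv|^2\le0.51P|v|^2$.
* **(F3)** Fix a set $S$ of agents and signs $\bar s_i$. Every half-space $\mathcal H\subset\mathbb R^P$ contains at least $\frac12|S|\Pr(\xi_1\in\mathcal H)-CPL$ of the vectors $\bar s_i\xi_i$, $i\in S$. This is the relative Vapnik–Chervonenkis inequality. By Paley–Zygmund, $\Pr(\xi_1\cdot y\ge c|y|)\ge c$, so also $\|\Xi y\|_1\ge cN|y|$ for all $y$.
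* **(F4)** $|\Omega-\sqrt{N/2}\,Z|=o(N)$ for a standard Gaussian vector $Z$ independent of $\Xi$. This is the quantile coupling of each $\Omega^\mu$, given $\Xi$.

The first lemma decouples $\Xi$ from any $O(N)$ bits of information about it. Write $\|X\|_{S_4}^4=\operatorname{tr}(XX^T)^2$.

**Lemma 4.** *Consider at most $e^{c_0N}$ sets of matrices, each containing $\Xi$ with probability at least $e^{-N}$. W.h.p. each of them contains a matrix $\Xi'$ with $\|\Xi-\Xi'\|_{S_4}\le C_0\sqrt N$, where $C_0$ depends only on $c_0$.*

*Proof.* We use Marton's coupling [13]. Let $\Xi'$ have the law of $\Xi$ conditioned on a set of probability at least $e^{-(c_0+1)N}$. Couple it maximally with $\Xi$, one entry at a time, and let $p_{i\mu}$ be the conditional probability of a mismatch. Pinsker's inequality and the chain rule give $\mathbb E\sum p_{i\mu}^2=O(N)$.

The predictable part of $\Xi-\Xi'$ has entries at most $2p_{i\mu}$ in size, so its expected Frobenius norm is $O(\sqrt N)$. The remainder $X$ consists of bounded martingale differences with conditional variances at most $4p_{i\mu}$. Products of four distinct entries have mean zero. Hence $\mathbb E\|X\|_{S_4}^4$ is at most the expected sum of the fourth powers of the row and column norms. Row $i$ contributes at most $CP\,\mathbb E\sum_\mu p_{i\mu}^2+CP$, and columns are similar. The total is $O(N^2)$.

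Gluing two such couplings shows that any two sets of probability at least $e^{-(c_0+1)N}$ lie within distance $C_0\sqrt N$. So the matrices farther than this from one of the given sets have probability below $e^{-(c_0+1)N}$. A union bound finishes the proof. ∎

By Cauchy–Schwarz, a random vector $v$ with second-moment matrix $\Sigma$ then satisfies
$$\mathbb E_v|(\Xi-\Xi')^Tv|^2\le C_0^2N\sqrt{\|\Sigma\|\operatorname{tr}\Sigma}, \tag{3}$$
and likewise without the transpose.

*Proof of Proposition 1.* Let $A^*=(yP,0,\dots,0)$ and $\epsilon=e^{-c_1/\alpha}$, with $c_1$ small. By (F3), the convex set $\Xi^T[-\frac12,\frac12]^N$ contains a centered ball of radius $cN$. It therefore contains $A^*-\Omega$. So some point $m$ of an $\epsilon$-grid in $[-\frac12,\frac12]^N$ has $|A(m)-A^*|\le\epsilon N$.

For a deterministic grid point $m$, draw independent signs $s_i$ with means $m_i$. Put $v=s-m$, and condition $|v|^2$ to be within $N^{2/3}$ of its mean. Let $W(v)=\exp(-|\Xi^Tv|^2/(\epsilon N))$ and $\mathcal Z=\mathbb E_vW(v)$. The central limit theorem, applied to each column, gives
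$$\mathbb E_\Xi W(v)=e^{o(N)}w_0,\qquad \mathbb E_\Xi W(v)W(v')=e^{o(N)}w_0^2(1-r^2)^{-P/2}.$$
Here $w_0\ge(4/\epsilon)^{-P/2}\ge e^{-N/2}$ and
$$r=\frac{v\cdot v'}{\sqrt{(|v|^2+\epsilon N)(|v'|^2+\epsilon N)}}.$$
Since $1-r^2\ge\epsilon/4$, convexity gives $(1-r^2)^{-P/2}\le e^{2c_1Nr^2}$. Hoeffding's inequality gives $\Pr(|r|>t)\le Ce^{-cNt^2}$. Thus $\mathbb E\mathcal Z^2\le e^{o(N)}w_0^2$, and for fixed $K$ the pairs with $|r|>1/K$ contribute exponentially less.

By the Paley–Zygmund and Markov inequalities, with probability $e^{-o(N)}$ we have $\mathcal Z\ge e^{-o(N)}w_0$ while such pairs carry a vanishing share of $\mathcal Z^2$. Sampling with weight $W$ then gives $K$ vectors with pairwise $|r|\le1/K$ and $W\ge\mathcal Z/N$. In particular $|\Xi^Tv|^2\le\epsilon N^2$ for each of them.

Apply Lemma 4 to these events, one for each grid point. Then apply (3) to the uniform law on the $K$ vectors, for which $\|\Sigma\|\le CN/K$. For large $K$ we obtain w.h.p. a profile $s^0$ with $|A(s^0)-A^*|\le3\sqrt\epsilon N$.

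Let $k=\lfloor\sqrt\epsilon N\rfloor$. By (F2), switching exactly $k$ agents in $s^0$ raises $\sigma^2$ by at least
$$1.96k-4yk-C\epsilon^{1/4}\alpha^{-1/2}k>0.$$
So the minimum of $\sigma^2$ on the Hamming ball of radius $k$ is interior, and is a Nash equilibrium. By (F1) it has $|A-A^*|\le5\epsilon^{1/4}N$. ∎

Theorem 2 needs three more lemmas. The first supplies the constant $1/4$.

**Lemma 5.** *There is a nonnegative $C^2$ function $u$ on $[-1,1]$, with $\rho=-1/u''$ positive and Lipschitz, such that*
$$u(m)+\rho(m)\le b(1-m^2)+\alpha/L^2,\qquad b=\sqrt{L/2}\,\big(1+O(L^{-2/3})\big).$$

*Proof.* Put $Y=(L+3\ln L)/2$, $r=L^{1/6}$, $z_0=\sqrt{4Y+r^2}$ and $m_*=\tanh Y$. For $m=\tanh y$ with $0\le y\le Y$, set $z=z_0-\sqrt{z_0^2-4y}$. Continue $z$ linearly in $m$ on $[m_*,1]$, with matching slope, and let $u(m)=\int_{|m|}^1z\,dm'$.

On $[0,m_*]$ we have $\rho=(1-m^2)(z_0-z)/2$ and $dz/dy\le2/r$. On $[m_*,1]$ the function $z$ increases by at most $2/r$, and $u+\rho\le2z_0(1-m_*)\le\alpha/L^2$.

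For $0\le m\le m_*$, use $e^{-2y}\le1-m\le2e^{-2y}$ to get
$$u=z(1-m)+\int_m^1(1-m')\,dz(m')\le z(1-m)+\frac4r(1-m).$$
Also $z(1-m)=\frac z2(1-m^2)+\frac z2(1-m)^2$, and $\frac z2(1-m)\le 2ye^{-2y}/r\le1/r$. So $b=z_0/2+5/r$ works. ∎

Let $\psi(m',m)=u(m)+u'(m)(m'-m)-u(m')$. For $x\in\mathbb R^P$ define
$$\|x\|_{(M)}=\max\{x\cdot y:\ |y|\le1,\ \|y\|_\infty\le M/\sqrt P\}.$$

**Lemma 6.** *For each $\epsilon>0$ there is $M$ with the following property. Fix $m\in[-1,1]^N$, $\gamma\in[0,1]$ and $w\in\mathbb R^P$ with $|w|\le N$. W.h.p., at a rate uniform in these choices, every $m'=m+v\in[-1,1]^N$ satisfies*
$$\gamma\sqrt P|v|\le\gamma\sqrt2\,\|w+\Xi^Tv\|_{(M)}+\sum_i\psi(m_i',m_i)+\frac{\gamma^2}2\sum_i\rho(m_i)+C_\alpha\gamma^3N+\epsilon N. \tag{4}$$

*Proof.* In one dimension, the maximizer of $t(m'-m)-\psi(m',m)$ moves with $t$ at speed $\rho(m')$ until it reaches $\pm1$. Hence
$$t(m'-m)-\psi(m',m)\le\tfrac12t^2\rho(m)+C_\alpha|t|^3. \tag{5}$$
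Let $X$ be the minimum over $v$ of $\gamma\sqrt2\|w+\Xi^Tv\|_{(M)}-\gamma\sqrt P|v|+\sum_i\psi$. This is a min–max over $(v,y)$.

Suppose first that $\sqrt2\,\Xi$ is standard Gaussian. Gordon's theorem [14] states that $\Pr(X<t)\le2\Pr(X'\le t)$. Here $X'$ is obtained by replacing $\sqrt2\,v^T\Xi y$ with $|v|\,z'\cdot y+|y|\,z\cdot v$, for independent standard Gaussian vectors $z,z'$. In $X'$ choose $y_\mu=z'_\mu\mathbf 1\{|z'_\mu|\le M\}/\sqrt P$. For large $M$, w.h.p. $|y|\le1$, $z'\cdot y\ge(1-\epsilon/10)\sqrt P$ and $w\cdot y=o(N)$. Then (5) and the law of large numbers give (4), with $\epsilon/2$ in place of $\epsilon$.

Now return to the true law. Each entry of $\Xi$ enters with a coefficient $O(N^{-1/2})$. By Efron–Stein, $X$ has variance $O(N)$ under both laws. To compare the means, restrict $v$ and $y$ to fine grids of size $e^{O(N)}$. Replace the minimum and maximum by log-sum-exp functions at a large constant inverse temperature. This changes the means by an arbitrarily small multiple of $N$. Third derivatives in each entry are then $O(N^{-3/2})$, so Lindeberg replacement of all $NP$ entries costs $O(\sqrt N)$. ∎

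Next we turn robustness into a finite martingale of outputs.

**Lemma 7.** *Fix a robust rule. Let $\mathcal E$ be an event for the world and seed, of probability at least $p>0$ along a subsequence, on which (F1) and $|A(s)|\le CP$ hold. For every $\delta>0$ there is $n$ such that, for every $K\ge6$, the following holds with probability bounded away from zero along that subsequence.*

*There is an array of worlds in $\mathcal E$, indexed by $\{1,\dots,K\}^n$, with a common $\Xi$ and seed. Let $\langle\cdot\rangle$ be the average over the array. Let $m_d,A_d,\Omega_d$ be the averages of $s,A(s),\Omega$ given the first $d$ indices. Then:*

*(a) $|m_d-m_{d-1}|^2\le\delta N$.*

*(b) Given the first $d-1$ indices, the covariance matrices of $m_d$ and $A_d$ have norms at most $3N/K$ and $CP^2/K$.*

*(c) For each $d$, $|m_d|^2$ varies by at most $N/K$ over the array.*

*(d) $\langle|\Omega-\Omega_0|^2\rangle\ge NP/5$. Each $\Omega_d-\Omega_{d-1}$ is within $o(N)$ of a vector from a list that is independent of $\Xi$ and consists of $O(1)$ vectors of norm at most $N$.*

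*Proof.* Assign the states independently and uniformly to $2n$ blocks. Let $\mathbb E_d$ average over the signs of the $\omega_i^\mu$ in block $d$, with everything else fixed. Extra conditioning reduces variance, so
$$\mathbb E|s-\mathbb E_ds|^2\le\tfrac12\mathbb E|f_N(a)-f_N(a^{1/(2n)})|^2 .$$
For large $n$, by (2), with probability at least $1-p/2$ at least $n$ blocks satisfy $|s-\mathbb E_ds|^2\le\delta N/4$. Hence we can fix $n$ blocks such that the event $\mathcal E'$, that $\mathcal E$ and all their inequalities hold, has probability at least $p4^{-n}/2$.

Given $\Xi$, draw $K_d$ independent copies of the signs in the $d$th chosen block. Apply Jensen's inequality one block at a time. All $\prod_dK_d$ resulting worlds lie in $\mathcal E'$ with probability at least $\Pr(\mathcal E')^{\prod_d K_d}$. Worlds that differ only in block $d$ share $\mathbb E_ds$, so their outputs are within $\sqrt{\delta N}$. This gives (a) for every product sub-array. The coupling (F4), applied to each copy, gives (d).

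Now reduce the $d$th index to $K$ values, in the order $d=n,\dots,1$. Partition $[0,N]$ into intervals of length $N/K$. Color a value of index $d$ by recording, for every choice of the earlier indices, the intervals containing $|m_j|^2$ for $j\ge d$. Inductively these intervals do not depend on the later indices. Color a pair of values by recording, again for every choice of the earlier indices, the scalar products of their two vectors $m_d$ and of their two vectors $A_d$, to precision $N/K$ and $P^2/K$.

The number of colors depends only on $K,n,K_1,\dots,K_{d-1}$. If the $K_d$ grow fast enough, the pigeonhole principle and Ramsey's theorem give $K$ values on which both colorings are constant. This yields (c). The Gram matrix of the $K$ vectors $m_d$ is then a constant matrix plus one of norm at most $3N$. Centering removes the constant matrix. The same applies to $A_d$, which gives (b). ∎

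*Proof of Theorem 2.* We first note that $\mathcal R(s)\le P$ implies $|A|\le CP$ on the events (F1) and (F3). Indeed $\sum_is_ih_i=(A-\Omega)\cdot A/P$, so
$$\frac{cN|A|}P\le\sum_i|h_i|=2\sum_i(s_ih_i)_+-\sum_is_ih_i\le3N+\frac{\sqrt{NP}\,|A|}P .$$
Suppose that (i), or that (ii), fails with probability bounded below along a subsequence. Lemma 7 then applies to the failure event. We choose $\delta$ small in terms of $\alpha$, which fixes $n$. We then take $\epsilon$ small, $K$ large, and finally $N$ large. The array event has probability bounded below, so it meets all the w.h.p. events used below.

*Step 1: the attendance must fluctuate.* Put
$$q_d=N-\langle|m_d|^2\rangle=\langle|s-m_d|^2\rangle,\qquad\Delta_d=q_{d-1}-q_d\le\delta N .$$
We have $q_n=0$. Since $\Xi^T(s-m_0)=(A-A_0)-(\Omega-\Omega_0)$, (d) and (F1) give $q_0\ge P/6$. Choose a level $e$ with $P/10\le q_e\le P/6$.

Only $O(\sqrt N)$ states have $|A^\mu|>N^{3/4}$ in some world of the array. For $x\in\mathbb R^P$, let $x^\circ$ be $x$ with those coordinates set to zero. Then $\|x\|_{(M)}\le|x^\circ|+o(|x|)$. Define
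$$V_d=\frac{\langle|A^\circ_d-A^\circ_{d-1}|^2\rangle}P,\qquad V=\sum_{d>e}V_d=\frac{\langle|A^\circ-A_e^\circ|^2\rangle}P,\qquad\mathcal U_d=\Big\langle\sum_iu(m_{d,i})\Big\rangle .$$

Condition on the list in (d). For each $(m,\gamma)$ in a fine grid, consider the matrices of norm at most $\sqrt N$ that satisfy (4) for every listed $w$. Lemmas 6 and 4 provide a matrix $\Xi'$ from each of these sets, with $C_0$ independent of $K$.

Use (4) for $\Xi'$, at the grid point nearest to $(m_{d-1},\gamma)$ and with $m'=m_d$, and average over the array. By (b) and (3), replacing $\Xi'$ by $\Xi$ costs at most $C_0'NK^{-1/4}$, with $C_0'$ independent of $K$. For $v=m_d-m_{d-1}$ we have $|v|^2=|m_d|^2-|m_{d-1}|^2-2v\cdot m_{d-1}$. So (b) and (c) give $\langle\,||v|^2-\Delta_d|\,\rangle\le CN/\sqrt K$. The linear term in $\psi$ averages to zero. Thus, for all $\gamma\in[0,1]$,
$$\gamma\sqrt{P\Delta_d}\le\gamma\sqrt{2PV_d}+\mathcal U_{d-1}-\mathcal U_d+\frac{\gamma^2}2\Big\langle\sum_i\rho(m_{d-1,i})\Big\rangle+C_\alpha\gamma^3N+3\epsilon N. \tag{6}$$

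Set $\ell=P/(2b^2)$. Take $\gamma^2=2\Delta_d/\ell$ in (6), multiply by $\varphi_d=\exp(-q_d/\ell)$, and sum over $d>e$. Summation by parts and Lemma 5 bound the terms containing $\mathcal U$ and $\rho$ by
$$\varphi_e\,\mathcal U_e+\sum_{d>e}\varphi_d\frac{\Delta_d}\ell\Big(bq_{d-1}+\frac{\alpha N}{L^2}\Big).$$
Here $\varphi_e\le\exp(-cL)$. Apply Cauchy–Schwarz to the terms containing $V_d$. As $\delta\to0$, the sums over $\Delta_d$ become integrals over $q\in[0,q_e]$ and the cubic terms become negligible. For small $\delta$ and $\epsilon$ we obtain
$$\sqrt{2P\ell}\le\sqrt{2PV}+b\ell+CP/L^2 .$$
Since $\sqrt{2P\ell}=P/b$ and $b\ell=P/(2b)$, this gives
$$V\ge(1-CL^{-2/3})\frac P{4L}. \tag{7}$$
As $\langle\sigma^2\rangle\ge V$, the worlds of the array cannot all violate (i). This proves (i).

*Step 2: equilibrium leaves room for nothing else.* Suppose now that every world in the array has $\mathcal R\le P$. Fix the first $e$ indices. Put $\bar s=\operatorname{sign}m_e$, with $\operatorname{sign}0=1$, and $B=A-A_e$. By (c), $|\bar s-m_e|^2\le N-|m_e|^2\le P$. Therefore
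$$|\Xi^T\bar s|=|\Xi^T(\bar s-m_e)+A_e-\Omega_e|\le3\sqrt{NP}.$$
The numbers $\bar s_i\xi_i\cdot A_e$ thus have a sum of size at most $3\sqrt{NP}|A_e|$. Their absolute values sum to at least $cN|A_e|$, and their squares sum to at most $N|A_e|^2$. Hence the set
$$S=\{i:\ \bar s_i\xi_i\cdot A_e\ge c|A_e|\}$$
has at least $cN$ elements. Lemma 4 gives a matrix $\Xi'$ that satisfies (F3) for this pair $(S,\bar s)$.

Given the first $e$ indices, $B$ is centered and its covariance has norm at most $CnP^2/K$. By (3) and Markov's inequality, all but a fraction $2/L^2$ of the array satisfies
$$\#\{i:s_i\ne\bar s_i\}\le PL^2,\qquad|(\Xi-\Xi')B|^2\le P^3/L^2,\qquad|A_e\cdot B|\le P^2/L^2 . \tag{8}$$
Since $|B|\le CP$ everywhere, (7) shows that one of these worlds also has
$$|B^\circ|\ge(1-CL^{-2/3})\frac P{2\sqrt L}. \tag{9}$$

Fix that world, and put $t=\sqrt{L-10\ln L}\,|B^\circ|+c|B-B^\circ|$. The entries of $B^\circ$ are at most $2N^{3/4}=o(|B^\circ|)$. Apply the central limit theorem to $B^\circ$, and the Paley–Zygmund bound to the disjointly supported vector $B-B^\circ$. A fresh row $\xi$ then has $\Pr(\xi\cdot B\ge t)\ge c\alpha L^9$. By (F3), at least $PL^8$ agents in $S$ have $\bar s_i\xi'_i\cdot B\ge t$.

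At most $PL^2$ of these agents have $s_i\neq\bar s_i$. At most $P$ have $|(\xi_i-\xi_i')\cdot B|>P/L$. At most $PL$ have $s_ig_i>1/L$. So some agent remains, and for her
$$c|A_e|+c|B-B^\circ|+\sqrt{L-10\ln L}\,|B^\circ|\le Ps_ih_i+\frac PL\le P\Big(\frac12+\frac3L\Big).$$
By (9), the last term on the left nearly exhausts the right side. Consequently
$$|A_e|+|B-B^\circ|\le CPL^{-2/3},\qquad|B^\circ|\le\Big(1+\frac{C\ln L}L\Big)\frac P{2\sqrt L}.$$
With the last bound in (8), this world has $\sigma^2\le(1+CL^{-1/3})P/(4L)$. That contradicts the failure of (ii). ∎

We turn to the learning dynamics, first in a fixed world. From now on constants may depend on $\alpha$. Call a world *regular* if $\Xi$ and the matrix with entries $(\xi_i^\mu)^2-\frac12$ have norms at most $C\sqrt N$, and $|\Omega|\le CN$. In a regular world $\|\tilde J\|\le C$, $|g|\le C\sqrt N$ and $\sigma^2\le CN$ for every profile. Irregular worlds have exponentially small probability and all quantities below are polynomially bounded, so they can be ignored over $O(N)$ rounds.

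Put $x_i=\Gamma(U_{+,i}-U_{-,i})/2$, $m=\tanh x$ and $\eta=\Gamma/P$. Then (1) reads
$$x(t+1)=(1-\theta\eta)x(t)-\eta\pi_t,\qquad\pi_{t,i}=\xi_i^\mu\big(A_t-\xi_i^\mu s_i(t)\big). \tag{10}$$
Given the past, $\pi_t$ has mean $g=g(m)$ and second moment at most $CN^2$. Define
$$D=\operatorname{diag}(1-m_i^2),\qquad F=g+\theta x,\qquad\mathcal D=\sum_iD_iF_i^2 .$$
The Hamiltonian of Ref. [4] is
$$H=\sigma^2(m)+2\theta\sum_i(x_im_i-\ln\cosh x_i),$$
where $\sigma^2(m)$ is the mean volatility of the mixed profile. For $0<\theta\le1$ we have $0\le H\le CN$ and $\partial H/\partial x_i=2D_iF_i$.

The bound $\theta\|x\|_\infty\le N$ is preserved by (10), and we consider only such states. For small $\Gamma$, each $x_i$ then moves by at most one per round. The derivatives of $\tanh x$ and $x\tanh x-\ln\cosh x$ decay exponentially. So their increments are $O(\eta(|A_t|+1))$ and their Taylor remainders are $O(\eta^2(A_t^2+1))$, uniformly in $x_i$. Since $\sigma^2(m)$ is quadratic with gradient $2g$, we obtain
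$$\mathbb E_t[H(t+1)-H(t)]\le-2\eta\mathcal D+C\eta\Gamma N. \tag{11}$$
Similarly, the increment of $m$ consists of the drift $-\eta DF$, a predictable remainder of norm $O(\eta^2N^{3/2})$, and a martingale difference of variance $O(\eta^2N^2)$. For $T_*\ge1$ and $t\le n=\lceil T_*/\eta\rceil$, this gives
$$\mathbb E|m(t)-m(0)|^2\le CT_*^2\Big(\Gamma N+\frac1n\sum_{j<n}\mathbb E\mathcal D(j)\Big). \tag{12}$$

By (11), play stays mostly near critical points of $H$. We must exclude those at which many agents still randomize. Let $Q=D^{1/2}\tilde JD^{1/2}$ and $G=D^{1/2}JD^{1/2}$, and let $\Pi$ be the spectral projection of $Q$ on $(-\infty,-\kappa]$. Call $x$ *unstable* if
$$\operatorname{tr}D\ge\epsilon N\quad\text{and}\quad\operatorname{tr}(\Pi G)\ge\kappa'N .$$
The second condition says that the noise of play reaches the unstable directions.

**Lemma 8.** *For every $\epsilon>0$ there are $\kappa,\kappa',\theta_0\in(0,1)$ with the following property. For each $0<\theta\le\theta_0$ there is $\beta>0$ such that, w.h.p., every $x$ with $\operatorname{tr}D\ge\epsilon N$ and $\mathcal D\le\beta N$ is unstable.*

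*Proof.* Let $X_{ij}=PJ_{ij}^2-\frac14$ for $i\ne j$, and $X_{ii}=0$. Around a cycle of four distinct indices, the variables $\sqrt PJ_{ij}$ converge to independent Gaussians and have bounded moments. Hence $\mathbb E\operatorname{tr}X^4=o(N^4)$, and w.h.p. $\|X\|=o(N)$. Uniformly in $x$, therefore,
$$\operatorname{tr}Q^2=(\operatorname{tr}D)^2/(4P)+o(N).$$
Also $\operatorname{tr}Q=0$ and $\|Q\|\le C$. So at least $\kappa N$ eigenvalues lie below $-\kappa$, for some $\kappa=\kappa(\alpha,\epsilon)$.

Take $\delta$ small and $\kappa'=\kappa\delta^4$, and suppose $\operatorname{tr}(\Pi G)<\kappa'N$. Then some unit eigenvector $v$ of $Q$, with eigenvalue $-\nu/2\le-\kappa$, has $v^TGv<\delta^4$. Since $Q=G-D/2+o(1)$, we get $|(D-\nu)v|\le C\delta^2$. Thus $v$ has norm at most $C\delta$ outside $S=\{i:|D_i-\nu|\le\delta\}$. The vector $D^{1/2}v_S$ has squared norm at least $\kappa$, while $|\Xi^TD^{1/2}v_S|\le C\delta\sqrt P$. By (F2), $|S|>cP/L$. Choose $S_0\subset S$ of size $k=\lfloor cP/(2L)\rfloor$ on which the $m_i$ have one sign. These $m_i$ agree to within $\sqrt{2\delta}$.

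Let $I=\{i:|x_i|\le\theta^{-1/2}\}$. For small $\theta$ this set contains $S$, and $|m_i-\operatorname{sign}x_i|\le\delta$ outside it. For small $\theta$ and then small $\beta$,
$$|g_I|\le\sqrt{\theta N}+\cosh(\theta^{-1/2})\sqrt{\beta N}\le\delta\sqrt N .$$
Hence $|m_I-2h_I|\le C\delta\sqrt N$. With $A=A(m)$, it follows that
$$\Omega=\Big(1-\frac2P\Xi_I^T\Xi_I\Big)A-\Xi_{I^c}^T\operatorname{sign}x_{I^c}+O(\delta N).$$
By (F2), it also follows that $A$ is within $C\sqrt\delta N$ of the subspace on which the $\xi_i\cdot A$, $i\in S_0$, coincide. This subspace has codimension $k-1$.

So $\Omega$ is within $C\sqrt\delta N$ of one of at most $4^N$ affine subspaces. They are determined by $\Xi$ and have codimension at least $k-1$. By (F4), this has probability at most $4^N(C\sqrt\delta)^{k-1}+o(1)$, which tends to zero for small $\delta$. ∎

The next argument follows the strategy used for noisy gradient descent near saddle points [15], with estimates uniform in $N$.

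**Lemma 9.** *Fix $\epsilon,\kappa,\kappa'\in(0,1)$ and $\Lambda\ge1$. There are $T_*$ and $\Gamma_1$ such that the following holds for $0<\theta\le\kappa/2$, $\Gamma\le\Gamma_1$ and large $N$. From any unstable state of a fixed regular world, the average of $\mathbb E\mathcal D$ over the next $n=\lceil T_*/\eta\rceil$ rounds is at least $\Lambda\Gamma N$.*

*Proof.* Suppose not. In this proof constants may also depend on $\epsilon,\kappa,\kappa',\Lambda$, and $C_*$ may depend on $T_*$ too. By (12),
$$\mathbb E|m(t)-m(0)|^2\le CT_*^2\Gamma N\qquad(t\le n). \tag{13}$$
Evaluate $D,Q,G,\Pi$ at the initial state. Run an independent copy $x'$ from that state, and put $\Delta=x-x'$. Write $m-m'=\hat D_t\Delta_t$, with $\hat D_t$ the diagonal matrix of secant slopes. Gronwall's inequality and (13) give
$$\mathbb E|\Delta_t|^2\le C_*\Gamma N,\qquad\mathbb E\operatorname{tr}(\hat D_t-D)^4\le C_*\Gamma N .$$
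With $\zeta_t=\pi_t-g(m(t))$ and $\Phi=1-\eta(\theta+Q)$, equation (10) yields
$$D^{1/2}\Delta_n=-\eta\sum_{t<n}\Phi^{n-1-t}D^{1/2}\big[\zeta_t-\zeta'_t+\tilde J(\hat D_t-D)\Delta_t\big]. \tag{14}$$

We test this identity against the martingale
$$Y=-\sqrt{\eta/N}\sum_{t<n}\chi_t\,\Pi D^{1/2}\xi^{\mu(t)},\qquad\chi_t=A_t-A^{\mu(t)}(m(t)).$$
Given the past and $\mu(t)$, the variable $\chi_t/\sqrt N$ is centered with bounded moments. Hence $\mathbb E|Y|^2\le CT_*N$. Let $O$ be any deterministic matrix of norm at most $C_*$. The rows of $O\Pi D^{1/2}\Xi$ have norm at most $C_*\sqrt N$, so Rosenthal's inequality gives $\mathbb E(OY)_i^4\le C_*$. By Hölder's inequality,
$$\big|\mathbb E\,(OY)\cdot(\hat D_t-D)\Delta_t\big|\le C_*\Gamma^{3/4}N. \tag{15}$$

Among the noise terms of (14), only equal-time products with $\zeta_t$ contribute. Given the past and $\mu$,
$$\mathbb E[\chi_t\zeta_t]=v_\mu\xi^\mu-D(t)\xi^\mu,\qquad v_\mu=\sum_i(\xi_i^\mu)^2D_i(t).$$
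The terms $D(t)\xi^\mu$ contribute $O(1)$ in total. Regularity gives $\sum_\mu(v_\mu-\frac12\operatorname{tr}D(t))^2\le CN^2$, so
$$\frac1P\sum_\mu v_\mu|\Pi D^{1/2}\xi^\mu|^2=\tfrac12\operatorname{tr}D(t)\operatorname{tr}(\Pi G)+O(N^{3/2}).$$
For small $\Gamma$, (13) shows that this has expectation at least $cN^2$. On the range of $\Pi$ we have $\Phi\ge1+\eta\kappa/2$. Keeping the times $t\le n/2$, we find
$$\mathbb E\,Y\cdot D^{1/2}\Delta_n\ge c\,e^{\kappa T_*/5}\sqrt\Gamma N-C_*\Gamma^{3/4}N .$$

On the other hand, $Q$ is invertible on the range of $\Pi$, and
$$Y\cdot D^{1/2}\Delta_n=(\tilde JD^{1/2}Q^{-1}Y)\cdot\big[m(n)-m'(n)-(\hat D_n-D)\Delta_n\big].$$
By (13) and (15), its expectation is at most $CT_*^{3/2}\sqrt\Gamma N+C_*\Gamma^{3/4}N$. Taking $T_*$ large and then $\Gamma$ small gives a contradiction. ∎

Now let $n_0=\lceil P/\Gamma^2\rceil$. Summing (11) gives $\sum_{t<2n_0}\mathbb E\mathcal D\le C_1n_0\Gamma N$ from any initial state, with $C_1=C_1(\alpha)\ge1$. Take $\theta_0\le\kappa/2$, $\Lambda=C_1/\epsilon$, and $\Gamma$ small enough that $n\le n_0$. By Lemma 9 and the Markov property, the expected fraction of unstable times before $n_0$ is at most $\epsilon$. The expected fraction with $\mathcal D>\beta N$ is at most $C_1\Gamma/\beta$, which is below $\epsilon$ for small $\Gamma$. By Lemma 8, w.h.p. over the world and from every initial state, the averages over $t<n_0$ satisfy
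$$\overline{\mathbb E\operatorname{tr}D}\le3\epsilon N,\qquad\overline{\mathbb E\textstyle\sum_iD_i|F_i|}\le\sqrt{C_1\Gamma}\,N. \tag{16}$$

We finally let the world change. One comparison gives both robustness and the transfer of (16). It holds for all $\lambda\ge0$ and $0<\Gamma<\infty$.

**Lemma 10.** *Start two runs from the same scores. Suppose that at time $t$ the second run has the world of the first, except for fresh actions on a set $R_t$ of states. Suppose these sets and actions are independent of the first run, and $\Pr(\mu\in R_t)\le\epsilon'$ for all $\mu,t$. The runs can be driven by a common seed so that, for $TP$ rounds,*
$$\mathbb E|x-x'|^2+\mathbb E|g-g'|^2\le C(\alpha,\Gamma,T)\,\epsilon'N+o(N).$$

*Proof.* Use the same $\mu(t)$ in both runs. Generate $A_t$ by the quantile transform of a shared standard Gaussian $z_t$, and then draw $s(t)$ from its conditional law given $A_t$. The central limit theorem gives, uniformly in the state,
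$$A_t=A^\mu(m)+z_t\Big(\sum_i(\xi_i^\mu)^2\operatorname{sech}^2x_i\Big)^{1/2}+\text{an error of mean square }o(N).$$
The square root is 1-Lipschitz in $x$.

Put $e_t=\sum_{\mu\in R_t}[A^\mu(m)^2+A'^\mu(m)^2+N]$, where both attendances are evaluated at the profile $m$ of the first run. By independence, $\mathbb Ee_t\le C\epsilon'N^2$. Let $\Delta=x-x'$. Separating the states in $R_t$ from the others, regularity gives
$$|g-g'|^2\le C|\Delta|^2+Ce_t/N,\qquad\mathbb E_t|\pi_t-\pi'_t|^2\le CN|\Delta|^2+Ce_t+o(N^2).$$
By (10),
$$\mathbb E|\Delta_{t+1}|^2\le(1+C/N)\,\mathbb E|\Delta_t|^2+C\epsilon'+o(1),$$
where $C$ also depends on $\Gamma$. Iteration proves the claim. ∎

*Proof of Theorem 3.* (a) Let the seed contain the schedule of replacements, all actions discarded before time $t$, and the randomness of Lemma 10. Draw the last profile $s(t)$ with one further uniform variable per agent. This seed is independent of the current world. Redrawing an $\epsilon$-fraction of that world fits Lemma 10, conditionally on the schedule. Since $\mathbb E|s-s'|^2\le2\sqrt N\,\mathbb E|x-x'|$, condition (2) follows. This holds for every sequence of times $t\le TP$, so Theorem 2 applies uniformly in $t$. Finally, $\mathbb EA_t^2=\mathbb E\sigma^2(s(t))$, which gives the lower bound.

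(b) Divide time into windows of $n_0$ rounds. In each window, compare the true run with one whose world is frozen at the start of the window. Lemma 10 applies with $\epsilon'=2/(\Gamma^2\tau)$. Both quantities in (16) differ between the runs by at most $C\sqrt N(|x-x'|+|g-g'|)$. So for large $\tau$, the true run satisfies (16) in every window, with the right sides doubled.

From (10),
$$\mathbb E|x(t+1)|^2\le(1-\theta\eta)\,\mathbb E|x(t)|^2+C\eta N/\theta,$$
so $\mathbb E|x|^2\le CN/\theta^2$. Given $x$, both $\mathbb E|s-m|^2$ and $|m-\operatorname{sign}x|^2$ are at most $\operatorname{tr}D$. Also $(g_i\operatorname{sign}x_i)_+\le|F_i|$. Splitting the agents according to whether $|x_i|\le X$, we get
$$\mathbb E[\mathcal R(s)\mid x,a]\le C\sqrt{N\operatorname{tr}D}+2\cosh^2\!X\sum_iD_i|F_i|+C\sqrt N|x|/X .$$
Take $X=1/(\theta\epsilon)$ and $\Gamma$ small. The mean regret in each window is then at most $C\sqrt\epsilon N$, with $C$ depending only on $\alpha$.

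For $T\ge\Gamma^{-2}$, the expected fraction of times with $\mathcal R>P$ is therefore at most $C\sqrt\epsilon$. These times contribute at most $C\sqrt\epsilon N$ to $\bar\sigma_T^2$. Choose $\epsilon=\epsilon(\alpha)$ so that this is below $P/L^2$. Theorem 2(ii) bounds the contribution of the remaining times. ∎

To conclude, robust learning in the crowded Minority Game selects one efficiency out of a wide range of equilibria. Agents with long but finite memory, learning slowly and without communication, match the best robust planner to leading order. They do so in fixed and in slowly changing worlds alike, which establishes in this regime the coincidence observed in Ref. [4].

The ground state of $H$ does not describe this outcome. By Proposition 1 its volatility is at most $Pe^{-c/\alpha}+2\theta N\ln2$. For $\theta\ll\alpha/L$ this is far below $P/(4L)$, so w.h.p. no finite learning rate reaches it at any given time of order $N$. Our results do not cover moderate $\alpha$, the case $\Gamma=\infty$, or times much longer than $N$.

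---

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] D. Challet, M. Marsili and R. Zecchina, Phys. Rev. Lett. **84**, 1824 (2000); M. Marsili, D. Challet and R. Zecchina, Physica A **280**, 522 (2000).

[3] A. De Martino and M. Marsili, J. Phys. A **34**, 2525 (2001).

[4] M. Marsili, R. Mulet, F. Ricci-Tersenghi and R. Zecchina, *Learning to coordinate in a complex and non-stationary world*, Phys. Rev. Lett. **87**, 208701 (2001).

[5] J. Garnier-Brun, M. Benzaquen and J.-P. Bouchaud, arXiv:2312.12252.

[6] D. Gamarnik, E. C. Kızıldağ, W. Perkins and C. Xu, *Algorithms and barriers in the symmetric binary perceptron model*, FOCS (2022).

[7] B. Huang and M. Sellke, *Tight Lipschitz hardness for optimizing mean field spin glasses*, arXiv:2110.07847.

[8] B. Huang, M. Sellke and N. Sun, *Algorithmic threshold for high-dimensional projection pursuit I: general theory*, arXiv:2608.29416.

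[9] *Query complexity and noise sensitivity share a threshold in the binary perceptron*, arXiv:2612.24697.

[10] B. Huang and M. Sellke, *Strong low degree hardness for stable local optima in spin glasses*, arXiv:2501.06427.

[11] L. F. Cugliandolo and J. Kurchan, Phys. Rev. Lett. **71**, 173 (1993); M. Sellke, *The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses*, Commun. Pure Appl. Math. (2024).

[12] For the norm, Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah, Probab. Theory Relat. Fields **78**, 509 (1988). For restricted isometry, R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018). For (F3), M. Anthony and J. Shawe-Taylor, Discrete Appl. Math. **47**, 207 (1993).

[13] K. Marton, IEEE Trans. Inf. Theory **32**, 445 (1986).

[14] Y. Gordon, Israel J. Math. **50**, 265 (1985), in the form given by C. Thrampoulidis, S. Oymak and B. Hassibi, COLT (2015). This direction requires compact index sets and a continuous additive term, but no convexity.

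[15] R. Ge, F. Huang, C. Jin and Y. Yuan, COLT (2015); C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan, ICML (2017).
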